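# PAC Statistical Model Checking of Parametric Stochastic Games with Logarithmically Many Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking (SMC) estimates a reachability probability of a Markov chain from a number of runs that does not depend on the size of the chain. For Markov decision processes and stochastic games, the known worst-case bounds for unbounded reachability are at least linear in the number of states. We show that a logarithm suffices whenever the unknown transition probabilities lie in a known linear space of small dimension $d$. This covers programs with few unknown constants and black boxes whose variables interact locally. For a game with $M$ states and edges, we obtain the value up to $\varepsilon$, with confidence $1-\delta$, from $O(d^5\varepsilon^{-2}\log\frac{M}{\varepsilon\delta})$ runs. The bound does not depend on the mixing time, the minimum transition probability or the coefficients that describe the space. The logarithm is optimal already for $d=4$. On every instance, a variant of the algorithm needs as few simulation steps as any sound algorithm, up to a factor $d^5$ and one logarithm.

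## 1 Introduction

**Statistical model checking (SMC)** [YS02] draws conclusions about a probabilistic system from its runs, with probably approximately correct (PAC) guarantees. Its main attraction is that the size of the system does not matter. For a Markov chain, $O(\varepsilon^{-2}\log\frac1\delta)$ runs determine a reachability probability. If the property is unbounded, a lower bound $p_{\min}$ on the positive transition probabilities is used only to decide when a run may be cut [DHKP16].

Non-determinism changes this. Ashok, Křetínský and Weininger [AKW19] gave a PAC algorithm for unbounded reachability in Markov decision processes (MDP) and stochastic games (SG). It estimates every transition separately, and their a priori bound on the number of runs is at least exponential in the number of states. If the transitions are unrelated, a linear dependence is unavoidable, since the only good action may be anywhere. Large models, however, are generated from short descriptions, and a few unknown quantities govern all their transitions. We ask whether SMC can then regain its indifference to the state space.

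There are two obstacles. Firstly, a run may take $p_{\min}^{-\Omega(|S|)}$ steps to settle, so even the logarithm of the horizon is linear in the number $|S|$ of states. Secondly, the value depends on the *relative* errors of the transition probabilities, however small these probabilities are. Hence no additive accuracy in the parameters suffices for all systems.

**Our contribution** is a positive answer for all games whose vector of transition probabilities lies in a known linear space of dimension $d$. Let $M$ be the number of states and edges.

1. The value and $\varepsilon$-optimal strategies can be obtained from $O(d^5\varepsilon^{-2}\log\frac M{\varepsilon\delta})$ runs (Theorem 1). As for Markov chains, $p_{\min}$ serves only to end a run. The proof rests on two facts:
   - any proposed model can be tested against the whole space by simulating just $d+1$ pairs of memoryless strategies;
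   - the true model has $d$ coordinates in which no cancellation occurs, and each of them can be treated as zero until a single observation reveals its order of magnitude.
2. If any sound algorithm finishes on a given instance within $T$ simulation *steps*, a variant of ours finishes within $O(d^5\,T\log\frac{MT}\delta)$ steps (Theorem 2).
3. Already for MDP, $\Omega(d\,\varepsilon^{-1}\log M)$ runs are necessary. With rational instead of linear dependence, one parameter can force $\Omega(M)$ runs (Theorem 3).

Thus, for fixed $d\ge4$ and $\varepsilon,\delta\le\frac14$, the number of runs needed is $\Theta(\log M)$. All results concern the cost of simulation. We do not bound the computation between runs, and we have not optimised the exponent of $d$.

### Related work

PAC algorithms for *unbounded properties* of MDP use the mixing time [FT14] or $p_{\min}$ [BCC+14], and [AKW19] extends the second approach to SG. Later work sharpens the statistics [MWW24, KMWW26] or lets the players learn separately under a bound on conditional path lengths [ACK26]. These algorithms keep estimates for individual state-action pairs. Scheduler sampling [LST14] does not, but it bounds the optimum from one side only.

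*Shared structure* is exploited for factored MDP with known [KK99, SAP25] or unknown [SDL07] dependencies, with sample bounds that involve a horizon, a discount or a mixing time. Bayesian experiment design for linearly parameterised MDP appears in [PWHA17].

The closest results come from *horizon-free reinforcement learning*. For linear mixture MDP [ZG22] and more general classes [WZLS24], the number of episodes is polynomial in the dimension and in the logarithm of the horizon. For unbounded reachability this is polynomial in $|S|\log(1/p_{\min})$. Bounds with no dependence on the horizon are known for tabular MDP [LWY21, ZJD22, ZZFD26] and are polynomial in $|S|$. For small $d$, Theorem 1 improves the dependence on $|S|$ exponentially over both lines of work, and it holds for games.

We use several *known tools*:

- stability under relative perturbations [FW84, Sol03, Cha12], which is also used in [LWY21, ZJD22];
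- Hellinger-process estimates [JS03];
- maximum-determinant bases, or barycentric spanners [AK08], here in the manner of a quantitative Helly theorem [BKP82];
- tempered posteriors [Zha06] and fixed-share weights [HW98].

The division into online estimation and experiment design follows [FKQR21].

## 2 Preliminaries

### 2.1 Stochastic games with linear structure

An *arena* has a finite set $S$ of states, divided between Maximizer and Minimizer. It has disjoint sets $\mathsf{Goal}$ and $\mathsf{Fail}$ of *terminal* states, where $\mathsf{Fail}$ may be empty, and a non-terminal initial state $s_0$. Every non-terminal state has a non-empty finite set of actions. Finally, there is a set $E$ of *edges* $e=(s,a,s')$. Throughout, $M$ is any number with $M\ge|S|+|E|$.

A *transition function* is a vector $p\in[0,1]^E$ that sums to 1 over the edges of each pair $(s,a)$. An arena with a transition function is an SG, and it is an MDP if Minimizer has no states. Entries of $p$ may be zero, so $E$ may consist of all triples and need not reveal the topology.

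**Definition 1 (Linear black box and grey box).** The algorithm knows the arena and a linear subspace $W\subseteq\mathbb R^E$ of dimension $d$ that contains $p$. It can start runs in $s_0$, choose the actions of both players and observe the successors. With a *black box*, it also knows a lower bound $p_{\min}>0$ on the positive entries of $p$. With a *grey box*, it instead knows how many edges of each pair $(s,a)$ have positive probability.

Unlike [AKW19], we assume that $S$ is known. It may be a crude over-approximation, such as all valuations of the program variables. Our grey box does not include $p_{\min}$.

### 2.2 Reachability objective

A *scheduler* chooses the actions of both players as a function of the edges taken so far. A *profile* is a scheduler that depends only on the current state, that is, a pair $\pi=(\sigma,\sigma')$ of deterministic memoryless strategies. Such strategies are optimal for both players [Con92], so the *value* is
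$$V(p)=\max_\sigma\min_{\sigma'}\mathbb P_p^{\sigma,\sigma'}(\Diamond\mathsf{Goal})=\min_{\sigma'}\max_\sigma\mathbb P_p^{\sigma,\sigma'}(\Diamond\mathsf{Goal}).$$

Let $\varepsilon,\delta\in(0,\frac12]$. We consider algorithms that output an interval of width at most $\varepsilon$. Such an algorithm is *$(\varepsilon,\delta)$-sound* for a class of instances if, on each of them, it outputs an interval that misses the value with probability at most $\delta$. It is *PAC* if it also halts almost surely.

### 2.3 Rates and killing

We work in continuous time, so that estimates need not be normalised. A *rate vector* is any $q\in[0,\infty)^E$. An edge $(s,a,s')$ is *exposed* while the process is in $s$ and $a$ is chosen. An exposed edge $e$ *fires* at rate $q_e$, and this includes self-loops. If all exposed edges have rate 0, the process stays where it is forever.

The value $V(q)$ is that of the embedded discrete game. We put
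$$\Delta(q,r)=\max_{\text{profiles }\pi}\big|\mathbb P_q^\pi(\Diamond\mathsf{Goal})-\mathbb P^\pi_r(\Diamond\mathsf{Goal})|,$$
which satisfies the triangle inequality and bounds $|V(q)-V(r)|$.

A discrete run becomes a run with rates $p$ once the algorithm attaches an independent $\mathrm{Exp}(1)$ duration to each step. Up to and including Theorem 1, $p$ may equally be any rate vector in $W$ with positive total rate at each pair $(s,a)$, provided that durations are observed. In that case $p_{\min}$ refers to the embedded game.

Let $t_e\in[0,\infty]$ be the total time for which $e$ is exposed in a run. For $\kappa\in[0,\infty)^E$ define
$$\nu_q^\pi(\kappa)=\mathbb E_q^\pi\Big[1-\exp\Big(-\sum_et_e\kappa_e\Big)\Big].$$
This is the probability that the run is *killed* if every exposed edge $e$ kills it at rate $\kappa_e$. We use the conventions $0\cdot\infty=0/0=0$ and $0^0=1$.

## 3 Algorithm

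The algorithm keeps weights on finitely many candidate models. It repeatedly takes their edgewise median and simulates a profile that is likely to expose errors of this median. Its parameters are
$$J=2d+4,\qquad \alpha=\frac{\varepsilon}{96J},\qquad \eta=\frac{2\alpha}M,\qquad m=\Big\lceil\frac{72M^2}{\alpha^2}\Big\rceil,$$
$$K=\Big\lceil \frac{Cd^5}{\varepsilon^{2}}\ln\frac M{\varepsilon\delta}\Big\rceil,\qquad \zeta=\frac{\delta}{8dK^2Mm},$$
where $C$ is a sufficiently large absolute constant. All proofs are in the appendix.

### 3.1 Comparing models without a horizon

We turn the local disagreement of two models into a killing rate. If few runs are killed, the models behave alike, however long the runs are.

**Lemma 1.** Let $q,r$ be rate vectors, and let $\kappa_e\ge4(q_e-r_e)^2/\max(q_e,r_e)$ for all $e$. Then, for every scheduler $\pi$, we have $\nu_q^\pi(\kappa)\le9\nu_r^\pi(\kappa)$. Moreover, the probabilities of any event under $\mathbb P^\pi_q$ and $\mathbb P_r^\pi$ differ by at most $5\sqrt{\nu_r^\pi(\kappa)}$.

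This alone is too demanding, since a long enough run detects any error at all. We therefore forgive small relative errors. For a rate vector $q$, a deviation $y\in\mathbb R^E$ and a tolerance $\beta\ge0$, let
$$u_e=\max(0,|y_e|-\beta q_e),\qquad \kappa_q^\beta(y)_e=\frac{12u_e^2}{u_e+q_e},\qquad F^\beta_{q,\pi}(y)=\sqrt{\nu_q^\pi\big(\kappa_q^\beta(y)\big)}.$$

**Lemma 2.** Let $p,q$ be rate vectors, $\pi$ a profile and $\beta\le1/(4M)$. For every $\kappa\ge\kappa^\beta_q(p-q)$, the numbers $\nu_p^\pi(\kappa)$ and $\nu_q^\pi(\kappa)$ are within a factor 18 of each other. Moreover,
$$\big|\mathbb P_p^\pi(\Diamond\mathsf{Goal})-\mathbb P_q^\pi(\Diamond\mathsf{Goal})\big|\le 8F^\beta_{q,\pi}(p-q)+4M\beta .$$

**Definition 2 (Fit).** We say that $q$ *fits* $p$ if $F_{q,\pi}^{\varepsilon/(48M)}(p-q)\le\varepsilon/96$ for all profiles $\pi$.

By Lemma 2, if $q$ fits $p$ then $\Delta(p,q)\le\varepsilon/6$.

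### 3.2 Testing a model with few strategies

Definition 2 quantifies over exponentially many profiles. However, $F$ is subadditive in $y$, and $p-q$ lies in a space of dimension at most $d+1$. As a consequence, a few profiles can stand in for all the others.

**Lemma 3 (Test suite).** For every rate vector $q$ there is a non-empty set $\Pi(q)$ of at most $d+1$ profiles with the following property. If a rate vector $p\in W$ satisfies $F_{q,\pi}^\eta(p-q)\le\alpha$ for all $\pi\in\Pi(q)$, then $q$ fits $p$.

The set $\Pi(q)$ depends only on $q$ and known data.

### 3.3 Recording and ending a run

In each run we watch an edge only until it has fired $m$ times. The *record* of a possibly infinite run contains, for each edge $e$:

- the number $N_e$ of its firings, capped at $m$;
- its exposure $\tau_e$ up to the $m$-th firing, where $\tau_e=t_e$ if there are fewer firings;
- its exposure $\rho_e$ up to the first firing, if it fires.

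The record assigns to a rate vector $q$ the likelihood
$$L(q)=\prod_e q_e^{N_e}\exp(-q_e\tau_e).$$

To end a run under a profile $\pi$, we adapt the detection of bottom components from [DHKP16, AKW19]. With a grey box, call a state $s$ *complete* once all successors of $(s,\pi(s))$ have been seen in this run. With a black box, call it complete once $\lceil\ln(2KM/\delta)/p_{\min}\rceil$ steps have been taken from it in this run.

Let $X$ be the set of states reachable from the current state along edges that have fired in this run. The procedure $\mathsf{SIMULATE}(\pi)$ stops in either of two cases:

- the current state is terminal;
- all states of $X$ are complete, and every fired edge with source in $X$ has fired at least $m$ times.

In the second case it reports $\tau_e=\infty$ for the unfired edges $(s,\pi(s),s')$ with $s\in X$.

**Lemma 4.** $\mathsf{SIMULATE}(\pi)$ stops almost surely. It returns the exact record of the full run almost surely for a grey box, and with probability at least $1-\delta/(2K)$ for a black box.

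### 3.4 Candidates for all orders of magnitude

A *basis* is a set $B$ of $d$ edges such that the projection $W\to\mathbb R^B$ is bijective. It determines coefficients with $y_e=\sum_{b\in B}c^B_{eb}\,y_b$ for all $y\in W$.

**Lemma 5 (No cancellation).** For every rate vector $p\in W$ there is a basis $B$ such that $|c^B_{eb}|\,p_b\le p_e$ for all $e\in E$ and $b\in B$.

*Example 1.* Let three edges be related by $y_1=y_2+y_3$, with true probabilities $(\frac12+\xi,\frac12,\xi)$ for a tiny $\xi$. In the basis $\{1,2\}$, good relative estimates of the coordinates give no relative estimate of $y_3$. In the basis $\{2,3\}$ they give good relative estimates of all edges. Still, no finite grid contains a relative approximation of every possible $\xi$. We therefore guess $y_3=0$, which costs little likelihood as long as edge 3 does not fire. When it does fire, its exposure is about $1/\xi$, and a small grid around the reciprocal of this exposure contains a good estimate. ◁

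Accordingly, the set $\mathcal C_i$ of *candidates* before run $i$ consists of all vectors
$$q_e=\max\Big(0,\sum_{b\in B}c^B_{eb}z_b\Big),$$
where $B$ is any basis and each $z_b$ is either 0 or of the form
$$z_b=\frac{j\,\zeta^3}{|c^B_{fb}|\;\rho_{i',f}}.\tag{1}$$
Here $j\le\zeta^{-4}$ is a positive integer, $f$ is an edge with $c^B_{fb}\ne0$ that fired in a run $i'<i$, and $\rho_{i',f}$ is taken from the record of that run. Thus $\mathcal C_1=\{0\}$, the sets increase with $i$, and
$$|\mathcal C_i|\le M^d(1+KM\zeta^{-4})^d\le\zeta^{-5d}.$$

### 3.5 Full algorithm and statistical guarantee

> **Algorithm 1** (SMC for a linear black box or grey box)
>
> 1. Let $w_1$ be the point mass on $\mathcal C_1$.
> 2. **For** $i=1,\dots,K$:
>    - For each edge $e$, let $(Q_i)_e$ be a median of $q_e$ for $q\sim w_i$.
>    - Draw $\pi_i$ uniformly from $\Pi(Q_i)$.
>    - Call $\mathsf{SIMULATE}(\pi_i)$, and let $L_i$ be the likelihood of its record.
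>    - Let $w_i'(q)\propto w_i(q)L_i(q)^{1/4}$, or $w_i'=w_i$ if all these products vanish.
>    - Let $w_{i+1}=(1-\frac1K)w_i'+\frac1K\,\mathrm{Uniform}(\mathcal C_{i+1})$.
> 3. Choose $i$ such that $\Delta(Q_i,Q_j)\le\varepsilon/3$ for more than $K/2$ indices $j$. If there is none, take $i=1$.
> 4. **Return** $[V(Q_i)-\frac\varepsilon2,\,V(Q_i)+\frac\varepsilon2]$ and optimal memoryless strategies for $Q_i$.

If the median does not fit, the test suite has a good chance of exposing an edge on which it is wrong. On that edge, half of the weight is at least as wrong. Weight then moves towards a good candidate, and this can happen only a limited number of times.

**Lemma 6.** With exact records, with probability at least $1-\delta/2$, more than half of $Q_1,\dots,Q_K$ fit $p$.

**Theorem 1.** For a linear black box or grey box, Algorithm 1 halts almost surely after
$$K=O\Big(\frac{d^5}{\varepsilon^2}\log\frac M{\varepsilon\delta}\Big)$$
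runs, where the hidden constant is absolute. With probability at least $1-\delta$, its interval of width $\varepsilon$ contains $V(p)$ and both its strategies are $\varepsilon$-optimal.

**Corollary 1.** Theorem 1 applies to the following systems.

1. *Parametric games.* If the transition probabilities are known polynomials of degree at most $\ell$ in $r$ unknown parameters, then $d\le\binom{r+\ell}{r}$.
2. *Local black boxes.* Let $S=\{0,1\}^v$, with $n$ actions. Suppose that the bits of the successor are drawn independently, each with a probability that depends on the action and on at most $r$ current bits. Neither these bits nor the probabilities are known. Then one can take $d\le1+nv(v+1)^r$ and $\log M=O(v+\log n)$. For fixed $r$, the number of runs is therefore polynomial in $v$ and $n$.
3. *Controlled reaction networks.* Consider a finite continuous-time game whose rates are known non-negative combinations of $d$ unknown positive constants, and whose sojourn times are observed. It is a linear grey box, so no bounds on the constants are needed.

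### 3.6 Counting steps instead of runs

If every profile terminates within $H$ expected steps, Algorithm 1 takes at most $KH$ expected steps, without knowing $H$. In general, long runs are unavoidable, because the only edge that depends on a parameter may take exponentially long to reach. The meaningful question is whether another algorithm could have finished sooner on the same instance.

We count a restart as one step. Let $\Theta\subseteq W$ be any known set of transition functions that contains $p$. It can express $p_{\min}$, the numbers of successors, or any other prior knowledge.

**Theorem 2.** There is an $(\varepsilon,\delta)$-sound algorithm for $\Theta$ with the following property for every $p\in\Theta$ and $T\ge1$. If some $(\varepsilon,\frac14)$-sound algorithm for $\Theta$ halts on $p$ within $T$ steps with probability at least $\frac34$, then ours halts on $p$ within
$$O\Big(d^5\,T\log\frac{MT}\delta\Big)$$
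steps with probability at least $1-\delta$.

The competitor may be tailored to $p$, and it has the same precision $\varepsilon$. Rarely visited parts of end components are named in [AKW19] as the remaining bottleneck. Up to the stated factor, Theorem 2 pays for them only when every sound algorithm must.

## 4 Lower bounds

Neither the logarithm nor linearity can be removed from Theorem 1. In both families below, all instances have the same underlying graph, so the bounds hold even when the topology is known.

**Theorem 3.** Let $\varepsilon,\delta\le\frac14$.

1. For every even $d\ge4$ and every $k\ge20$, there is a finite family of MDP on one arena of size $M=O(d\,2^k)$, contained in a space of dimension $d$, such that every PAC algorithm needs at least
$$\frac{(d-2)\lfloor k/20\rfloor}{32\,\varepsilon}$$
expected runs on some member. For $d\le2^k$ this is $\Omega(d\,\varepsilon^{-1}\log M)$.
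2. For every $n\ge2$, there is a finite family of MDP on one arena of size $O(n)$ on which every PAC algorithm needs $n/4$ runs in the worst case. Its transition probabilities are known rational functions of degree 2 in a single parameter.

In the first family, Maximizer must guess a parameter $\theta$ in order to pass a gate. A guess $g$ is rejected at a rate close to $(\theta-g)^2$. A failed run thus reveals roughly the first wrong digit of the guess, and little else.

## 5 Conclusion

For linearly structured games, non-determinism makes the number of runs in SMC grow exactly logarithmically with the size of the model. Neither the time scale of the system nor its smallest probability affects this number. The gap between $d$ and $d^5$ remains open. Algorithm 1 enumerates candidates and profiles, so it is not practical as it stands, and an efficient construction of the test suite would be the next step.

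## References

- [ACK26] A. Asadi, K. Chatterjee, P. Kebis. PAC learning in turn-based stochastic games with reachability objectives: A decentralized private approach via expected conditional distance. arXiv:2607.14877.
- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- [AKW19] P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. *CAV*, 2019.
- [BCC+14] T. Brázdil et al. Verification of Markov decision processes using learning algorithms. *ATVA*, 2014.
- [BKP82] I. Bárány, M. Katchalski, J. Pach. Quantitative Helly-type theorems. *Proc. AMS*, 1982.
- [Cha12] K. Chatterjee. Robustness of structurally equivalent concurrent parity games. *FoSSaCS*, 2012. arXiv:1107.2009.
- [Con92] A. Condon. The complexity of stochastic games. *Inf. Comput.*, 1992.
- [DHKP16] P. Daca, T. Henzinger, J. Křetínský, T. Petrov. Faster statistical model checking for unbounded temporal properties. *TACAS*, 2016.
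- [FKQR21] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
- [FT14] J. Fu, U. Topcu. Probably approximately correct MDP learning and control with temporal logic constraints. *RSS*, 2014.
- [FW84] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
- [HW98] M. Herbster, M. Warmuth. Tracking the best expert. *Mach. Learn.*, 1998.
- [JS03] J. Jacod, A. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, 2003.
- [KK99] M. Kearns, D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.
- [KMWW26] K. Kueffner, T. Meggendorfer, M. Weininger, P. Wienhöft. Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.
- [LST14] A. Legay, S. Sedwards, L.-M. Traonouez. Scalable verification of Markov decision processes. *SEFM Workshops*, 2014.
- [LWY21] Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
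- [MWW24] T. Meggendorfer, M. Weininger, P. Wienhöft. What are the odds? Improving the foundations of statistical model checking. arXiv:2404.05424.
- [PWHA17] E. Polgreen, V. Wijesuriya, S. Haesaert, A. Abate. Automated experiment design for data-efficient verification of parametric Markov decision processes. *QEST*, 2017.
- [SAP25] Y. Schnitzer, A. Abate, D. Parker. Efficient solution and learning of robust factored MDPs. arXiv:2508.00707.
- [SDL07] A. Strehl, C. Diuk, M. Littman. Efficient structure learning in factored-state MDPs. *AAAI*, 2007.
- [Sol03] E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.
- [WZLS24] Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- [YS02] H. Younes, R. Simmons. Probabilistic verification of discrete event systems using acceptance sampling. *CAV*, 2002.
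- [ZG22] D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.
- [Zha06] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
- [ZJD22] Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
- [ZZFD26] R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Let $g=\max(q,r)$ edgewise. Let $P_q,P_r,P_g$ be the laws of the runs under $\pi$, each killed at the rates $\kappa$. Abbreviate $\nu_q=\nu_q^\pi(\kappa)$ and $\nu_r=\nu_r^\pi(\kappa)$.

Consider one step under $P_q$, with total rate $\lambda$ including killing. If $\lambda=0$, then $\kappa$, $q$ and $g$ vanish on the exposed edges, and both $P_q$ and $P_g$ stay forever. Otherwise, the Kullback–Leibler divergence of the duration and outcome of this step from those under $P_g$ is
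$$\frac1\lambda\sum_{e\text{ exposed}}\Big(q_e\ln\frac{q_e}{g_e}-q_e+g_e\Big)\le\frac1\lambda\sum_{e\text{ exposed}}\frac{(g_e-q_e)^2}{g_e}\le\frac1{4\lambda}\sum_{e\text{ exposed}}\kappa_e .$$
The right side is a quarter of the probability of being killed in this step. The chain rule gives $\mathrm{KL}(P_q\|P_g)\le\nu_q/4$. In the same way, $\mathrm{KL}(P_r\|P_g)\le\nu_r/4$.

The Hellinger distance $\mathsf H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ satisfies $\mathsf H^2\le\mathrm{KL}$. For every event $A$, it bounds both $|P(A)-P'(A)|$ and $|\sqrt{P(A)}-\sqrt{P'(A)}|$. Hence
$$|\sqrt{\nu_q}-\sqrt{\nu_r}|\le \mathsf H(P_q,P_r)\le\tfrac12(\sqrt{\nu_q}+\sqrt{\nu_r}).$$
It follows that $\sqrt{\nu_q}\le3\sqrt{\nu_r}$ and $\mathsf H(P_q,P_r)\le2\sqrt{\nu_r}$.

Intersecting an event with "never killed" lowers its two probabilities by at most $\nu_q$ and $\nu_r$, respectively. So they differ by at most $2\sqrt{\nu_r}+\max(\nu_q,\nu_r)\le5\sqrt{\nu_r}$. ∎

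### A.2 Proof of Lemma 2

We use the Freidlin–Wentzell formula ([FW84]; see [Cha12, Theorem 3]). Let $U$ be a set of states of a finite Markov chain that is reachable from every state. Then the probability of first entering $U$ at a given state is a quotient of two sums of products of transition probabilities. Each product has exactly one factor for each state outside $U$, and the index sets of the sums do not depend on the probabilities.

Normalising constants cancel in this quotient, so the formula also holds with rates. If every rate is multiplied by a number in $[1-\beta,1+\beta]$, an entrance probability therefore changes by a factor of at most
$$\Big(\frac{1+\beta}{1-\beta}\Big)^{|S|}\le e^{16M\beta/7}\le1+4M\beta\le2 .$$
Here we used $M\beta\le\frac14$ and $\beta\le\frac18$. The bound applies to any reachability probability: let $U$ consist of the target and the states that cannot reach it.

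Let $r_e$ be the point of $[(1-\beta)q_e,(1+\beta)q_e]$ nearest to $p_e$. Apply the bound to $q$ and $r$, once with target $\mathsf{Goal}$ and once with killing as the target. The probabilities of $\Diamond\mathsf{Goal}$ differ by at most $4M\beta$, and $\nu_q^\pi(\kappa)$ and $\nu_r^\pi(\kappa)$ are within a factor 2.

For $y=p-q$ we have $|p_e-r_e|=u_e$ and $q_e\le2r_e$. So $u_e+q_e\le3\max(p_e,r_e)$, and
$$4(\sqrt{p_e}-\sqrt{r_e})^2\le\frac{4(p_e-r_e)^2}{\max(p_e,r_e)}\le\kappa_q^\beta(p-q)_e.\tag{2}$$
Thus Lemma 1 applies to $p$ and $r$ in both directions, which gives the factor $9\cdot2=18$. With $\kappa=\kappa_q^\beta(p-q)$, it also shows that their probabilities of $\Diamond\mathsf{Goal}$ differ by at most $5\sqrt{2\nu_q^\pi(\kappa)}\le8F^\beta_{q,\pi}(p-q)$. ∎

### A.3 Proof of Lemma 3

**Subadditivity.** We omit the index $q$ and claim that
$$F_\pi^{\beta+\beta'}(y+y')\le F_\pi^\beta(y)+F_\pi^{\beta'}(y').\tag{3}$$
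The quantity $u_e$ is subadditive in $(y,\beta)$. The functions $f(u)=u/\sqrt{u+q_e}$ and $f(u)=\sqrt{1-e^{-u^2}}$ are increasing and have non-increasing $f(u)/u$, so they are subadditive. The first shows that $\sqrt{\kappa_e}$ is subadditive in $(y,\beta)$. By Minkowski's inequality, so is $(\sum_et_e\kappa_e)^{1/2}$. Applying the second function and then Minkowski's inequality in $L^2(\mathbb P^\pi_q)$ gives (3).

**Choice of the profiles.** Let $W'=W+\mathbb Rq$, of dimension $n\le d+1$. Put
$$G_\pi=\{y\in W':F^\eta_\pi(y)\le\alpha\}.$$
This set contains 0 and is closed under multiplication by scalars in $[-1,1]$. Let $C_\pi$ be its convex hull.

For $\xi>0$, let $C_\pi^\xi$ be the closed $\xi$-neighbourhood of $C_\pi$ in $W'$. Its polar in $W'$ is compact, and hence so is the union $U$ of these polars over the finitely many profiles. Choose $v_1,\dots,v_{n'}\in U$ that form a basis of $\operatorname{span}U$ with the largest absolute determinant. By Cramer's rule, every $v\in U$ is a combination of the $v_j$ with coefficients in $[-1,1]$. For each $v_j$ take one profile whose polar contains it, and let $\Pi_\xi$ be the set of these profiles.

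There are finitely many possible sets $\Pi_\xi$. Let $\Pi(q)$ be one that occurs for arbitrarily small $\xi$, and add an arbitrary profile if it is empty.

**Correctness.** Let $y=p-q$ lie in $G_\pi$ for all $\pi\in\Pi(q)$. For each of the above values of $\xi$ we have $|\langle v_j,y\rangle|\le1$, and hence $\langle v,y\rangle\le n$ for all $v\in U$. By the bipolar theorem, $y/n\in C_\pi^\xi$ for *every* profile $\pi$. Letting $\xi\to0$ puts $y/n$ in the closure of $C_\pi$. Since 0 is in the relative interior of the symmetric convex set $C_\pi$, we obtain $y/(n+1)\in C_\pi$.

By Carathéodory's theorem, $y=\sum_{j=0}^n\lambda_jy_j$ with $y_j\in G_\pi$, $\lambda_j\ge0$ and $\sum_j\lambda_j=n+1$. Each $\lambda_jy_j$ is a sum of $\lceil\lambda_j\rceil$ elements of $G_\pi$. So $y$ is a sum of at most $2n+2\le J$ such elements. Now (3) gives $F_\pi^{J\eta}(y)\le J\alpha$, where $J\eta=\varepsilon/(48M)$ and $J\alpha=\varepsilon/96$. ∎

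### A.4 Proof of Lemma 4

Almost surely, the run either terminates or enters a bottom strongly connected component and fires all its edges infinitely often. In both cases the procedure stops.

Every visited state reaches the current state along fired edges, so $X$ is strongly connected. If all successors of its states have been seen, it is a bottom component. The rest of the run then gives infinite exposure to the unfired edges chosen in $X$ and changes no other entry of the record.

An error therefore requires a complete state with an unseen successor. This is impossible for a grey box. For a black box, a given edge of positive probability is missed in the prescribed number of steps with probability at most $\delta/(2KM)$. A union bound over the edges concludes the proof. ∎

### A.5 Proof of Lemma 5

Let $\Phi$ be an $E\times d$ matrix whose columns span $W$. For $\xi>0$, choose a basis $B$ that maximises $|\det\Phi_B|/\prod_{b\in B}(p_b+\xi)$. Replacing row $b$ by row $e$ multiplies the determinant by $c^B_{eb}$. Maximality thus gives $|c^B_{eb}|(p_b+\xi)\le p_e+\xi$. Some basis is chosen for arbitrarily small $\xi$, and it has the required property. ∎

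### A.6 Proof of Lemma 6

We realise each run by fresh independent Poisson processes, one of rate $p_e$ for each edge $e$, whose clock advances while $e$ is exposed. For run $i$, put
$$h_e(q)=(\sqrt{q_e}-\sqrt{p_e})^2,\qquad D_i(q)=\sum_e\tau_{i,e}h_e(q),$$
$$\mu_i=\mathbb E_i\sum_qw_i(q)\big(1-e^{-D_i(q)/2}\big),\qquad Z_i=\sum_qw_i(q)\Big(\frac{L_i(q)}{L_i(p)}\Big)^{1/4}.$$
Here $\mathbb E_i$ conditions on everything before $\pi_i$ is drawn. Almost surely $L_i(p)>0$.

**Step 1: two expectation bounds.** For a rate vector $q$ determined before run $i$, let
$$Y_i(q)=\prod_{e:\,p_e>0}\Big(\frac{q_e}{p_e}\Big)^{N_{i,e}/2}\exp\big(-\tau_{i,e}(\sqrt{p_eq_e}-p_e)\big).$$
This is a product over the steps of the run. In a given step, put $r_e=\sqrt{p_eq_e}$ if $e$ has so far fired fewer than $m$ times, and $r_e=p_e$ otherwise. If the step lasts for time $t$ and fires $f$, its factor is
$$\frac{r_f}{p_f}\exp\Big(-t\sum_{e\text{ exposed}}(r_e-p_e)\Big).$$
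With $\lambda=\sum_{e\text{ exposed}}r_e$, the conditional expectation of this factor is $\int_0^\infty\lambda e^{-\lambda t}\,dt\le1$. Almost surely, only finitely many factors differ from 1. Fatou's lemma gives
$$\mathbb E_iY_i(q)\le1.\tag{4}$$

Direct calculation shows that $\sqrt{L_i(q)/L_i(p)}=Y_i(q)e^{-D_i(q)/2}$. The square root of this product is at most $\frac12Y_i(q)+\frac12e^{-D_i(q)/2}$. Therefore
$$\mathbb E_iZ_i\le1-\mu_i/2\le e^{-\mu_i/2}.\tag{5}$$

**Step 2: if $Q_i$ does not fit $p$, then**
$$\mu_i\ge\frac{\alpha^2}{6912(d+1)}.\tag{6}$$

We drop the index $i$. On each edge, candidates of total weight at least $\frac12$ satisfy $h_e(q)\ge h_e(Q)$, because $Q_e$ is a median. We claim that
$$\sum_qw(q)\big(1-e^{-D(q)/2}\big)\ge\tfrac12\big(1-e^{-D(Q)/2}\big).\tag{7}$$
This is trivial if $D(Q)=0$. If $D(Q)=\infty$, one edge contributes an infinite term, so half of the weight has $D(q)=\infty$. Otherwise, let $D'(q)$ be the sum of $\tau_eh_e(Q)$ over the edges with $h_e(q)\ge h_e(Q)$. Then $D'(q)\le\min(D(q),D(Q))$, and the $w$-mean of $D'$ is at least $D(Q)/2$. Concavity gives
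$$1-e^{-D'(q)/2}\ge\frac{D'(q)}{D(Q)}\big(1-e^{-D(Q)/2}\big),$$
and averaging proves (7).

Let $\kappa=\kappa_Q^\eta(p-Q)$. By Lemma 3, some $\pi\in\Pi(Q)$ has $\nu_Q^\pi(\kappa)>\alpha^2$. By Lemma 2, it has $\nu_p^\pi(\kappa)>\alpha^2/18$. It is drawn with probability at least $1/(d+1)$, and we condition on this.

By Chebyshev's inequality, except with probability $4M/m\le\alpha^2/36$, every edge with $p_e>0$ has its $m$-th Poisson arrival no earlier than $m/(2p_e)$. Assume this, and distinguish two cases.

- Some edge has $\kappa_e>0$ and $\tau_e<t_e$. Then it fired $m$ times. Also $|p_e-Q_e|>\eta Q_e$, which implies $|1-\sqrt{Q_e/p_e}|\ge\eta/4$. Hence $D(Q)\ge m\eta^2/32\ge9$.
- All edges with $\kappa_e>0$ have $\tau_e=t_e$. Since
$$\kappa_e\le\frac{12(p_e-Q_e)^2}{|p_e-Q_e|+Q_e}\le48\,h_e(Q),$$
we get $D(Q)\ge\frac1{48}\sum_et_e\kappa_e$.

In both cases,
$$1-e^{-D(Q)/2}\ge\tfrac1{96}\big(1-e^{-\sum_et_e\kappa_e}\big).$$
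Together with (7), this gives $\mu\ge\frac1{192(d+1)}\big(\frac{\alpha^2}{18}-\frac{\alpha^2}{36}\big)$, which is (6).

**Step 3: with probability at least $1-\delta/2$,**
$$\sum_{i=1}^K\mu_i\le33d^2\Lambda,\qquad\text{where }\Lambda=\ln(1/\zeta).\tag{8}$$

Fix the basis $B$ of Lemma 5 and write $c_{eb}=c_{eb}^B$. For $A\subseteq B$, call an edge $e$ *$A$-surprising* if $|c_{eb}|p_b>\zeta p_e$ for some $b\in B\setminus A$. By Lemma 5, such an edge has $p_e>0$.

Let $A_1=\emptyset$. If an $A_i$-surprising edge fires in run $i$, obtain $A_{i+1}$ by adding one corresponding $b$. Otherwise let $A_{i+1}=A_i$ and call run $i$ *quiet*. At most $d$ runs are not quiet. Let $p^{A}$ denote $p$ with the $A$-surprising entries set to 0.

Consider the following events, where $I=[i_0,i_1]$ ranges over all intervals of runs.

- (a) In every run, for every edge with $p_e>0$, the first Poisson arrival lies in $[\zeta/p_e,\ 1/(\zeta p_e)]$.
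- (b) $\sum_{i,e}p_e\tau_{i,e}\le8KMm/\delta$.
- (c) $\prod_{i\in I}Z_ie^{\mu_i/2}\le1/\zeta$ for all $I$.
- (d) $\prod_{i\in I}Y_i(p^{A_{i_0}})\le1/\zeta$ for all $I$.

Event (a) fails with probability at most $2KM\zeta$. Event (b) fails with probability at most $\delta/8$, since $\mathbb E[p_e\tau_{i,e}]\le m$. By (5), (4) and Markov's inequality, (c) and (d) each fail with probability at most $K^2\zeta$. The total is below $\delta/2$. Assume from now on that all four events hold.

Let $I=[i_0,i_1]$ be a maximal interval of quiet runs, and let $A=A_{i_0}$. We construct a good candidate for it. Each $b\in A$ was added because some edge $f$ fired in an earlier run $i'$, with $\zeta p_f<|c_{fb}|p_b\le p_f$. By (a),
$$\zeta^2\le|c_{fb}|\,p_b\,\rho_{i',f}\le1/\zeta .$$
Rounding this number down to a multiple of $\zeta^3$ yields a $z_b$ of the form (1) with $(1-\zeta)p_b\le z_b\le p_b$. Put $z_b=0$ for $b\notin A$. This defines a candidate $q^*\in\mathcal C_{i_0}$, and Lemma 5 gives
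$$|q^*_e-p_e|\le\sum_{b\in B}|c_{eb}|\,|z_b-p_b|\le\begin{cases}d\,p_e&\text{if $e$ is $A$-surprising,}\\ d\zeta\,p_e&\text{otherwise.}\end{cases}$$
In particular, $q^*_e=0$ whenever $p_e=0$.

No surprising edge fires during $I$. So (d) says that $\sum_{i\in I}\sum_{e\text{ surprising}}p_e\tau_{i,e}\le\Lambda$. Using (b) for the other edges, we get
$$\sum_{i\in I}\ln\frac{L_i(p)}{L_i(q^*)}=\sum_{i\in I}\sum_{e:\,p_e>0}\Big(N_{i,e}\ln\frac{p_e}{q^*_e}+\tau_{i,e}(q^*_e-p_e)\Big)\le2d\zeta KMm+d\zeta\frac{8KMm}\delta+d\Lambda\le2+d\Lambda .$$

The weight update gives $w_{i_0}(q^*)\ge\zeta^{5d}/K$ and
$$1\ge w_{i_1+1}(q^*)\ge w_{i_0}(q^*)\Big(1-\frac1K\Big)^{K}\prod_{i\in I}\frac{(L_i(q^*)/L_i(p))^{1/4}}{Z_i}.$$
Since $(1-1/K)^K\ge\frac14$ and $4K\le1/\zeta$, it follows that
$$-\sum_{i\in I}\ln Z_i\le(5d+1)\Lambda+\tfrac14(2+d\Lambda).$$
With (c) we obtain $\sum_{i\in I}\mu_i\le16d\Lambda$. There are at most $d+1$ such intervals, and each remaining run has $\mu_i\le1$. This proves (8).

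**Conclusion.** By (6) and (8), the number of indices $i$ for which $Q_i$ does not fit is $O(d^3\Lambda/\alpha^2)=O(d^5\Lambda/\varepsilon^2)$. Since $d\le M$, we have $\Lambda=O(\ln C+\ln\frac M{\varepsilon\delta})$. For a large enough absolute constant $C$, this number is less than $K/2$. ∎

### A.7 Proof of Theorem 1 and Corollary 1

By Lemma 4, the algorithm halts almost surely, and it agrees with the version that has exact records except with probability $\delta/2$. By Lemmas 6 and 2, with probability at least $1-\delta$, more than half of the indices $j$ satisfy $\Delta(Q_j,p)\le\varepsilon/6$.

Each of these indices qualifies in line 3. Conversely, any qualifying $Q_i$ is within $\varepsilon/3$ of one of these $Q_j$, so $\Delta(Q_i,p)\le\varepsilon/2$. The interval therefore contains $V(p)$.

A memoryless strategy has a memoryless best response. So in the true game, the returned strategy of Maximizer guarantees at least $V(Q_i)-\varepsilon/2\ge V(p)-\varepsilon$. The argument for Minimizer is symmetric. This proves the theorem.

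For the corollary:

1. The vector $p$ is a linear combination of the coefficient vectors of the monomials.
2. Split each step into substeps that reveal the successor bit by bit. This adds at most $n4^v$ states and preserves the value and the bound $p_{\min}$. A function of at most $r$ bits is a multilinear polynomial of degree at most $r$, and these polynomials span a space of dimension at most $(v+1)^r$. There is one polynomial for each action and bit, and all transition probabilities are affine in their coefficients.
3. The rates are linear in the constants, and the set of edges with positive rate does not depend on them. ∎

### A.8 Proof of Theorem 2

**The algorithm.** It proceeds in stages $T=1,2,4,\dots$. In stage $T$, give every state, including the terminal ones, a restart action with an edge of rate 1 to $s_0$. Then give every state-action pair an edge of rate $1/T$ to a new state $\dagger$, which is the only terminal state of the new arena. This arena has size at most $4M$. Each $p'\in\Theta$ becomes a rate vector $p'_T$, and these vectors lie in a known space of dimension $d+1$. We can simulate $p_T$ at the cost of one step per firing.

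Run the loop of Algorithm 1 with
$$d+1,\qquad 4MT,\qquad \varepsilon_0=\tfrac1{150},\qquad \delta/(2T)$$
in place of $d,M,\varepsilon,\delta$. Continue every run until $\dagger$, so that the records are exact. Let $\Theta_T$ be the set of $p'\in\Theta$ such that more than half of the $Q_i$ fit $p'_T$. If the values $V(p')$ for $p'\in\Theta_T$ lie in an interval of width $\varepsilon$, output it. Otherwise go to the next stage.

By Lemma 6, $p\in\Theta_T$ holds in all stages with probability at least $1-\delta/2$. This proves soundness.

**Claim.** Suppose that one vector $q$ fits both $x=p_T$ and $x'=p'_T$. Then, for any algorithm, the probabilities under $p$ and $p'$ of any event in its first $T$ steps differ by at most $\frac1{10}$.

Let $\beta=\varepsilon_0/(192MT)$, $\kappa=\kappa_q^\beta(x-q)$ and $\kappa'=\kappa_q^\beta(x'-q)$. Let $r,r'$ be the projections of $x,x'$ defined in A.2. The following inequalities hold edgewise. By (2), $(\sqrt x-\sqrt r)^2\le\kappa/4$ and $(\sqrt{x'}-\sqrt{r'})^2\le\kappa'/4$. Since $q\le2r$ and $r\le2x+\kappa/2$,
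$$(\sqrt r-\sqrt{r'})^2\le(2\beta q)^2/r\le32\beta^2x+8\beta^2\kappa .$$
Hence $\kappa''=16(\sqrt x-\sqrt{x'})^2$ satisfies $\kappa''\le24(\kappa+\kappa')+1536\beta^2x$.

The functional $\nu$ is monotone and subadditive in the killing rates. Moreover, $\mathbb E_x^\pi\sum_et_ex_e$ is the expected number of firings, which is $T+1$. For every profile $\pi$, Lemma 2 therefore gives
$$\nu_x^\pi(\kappa'')\le24\cdot18\cdot2\,(\varepsilon_0/96)^2+1536\beta^2(T+1)\le\varepsilon_0^2 .$$
Being killed is a reachability objective in a finite MDP, so this bound extends to all schedulers. By Lemma 1, under any scheduler, probabilities under $x$ and $x'$ differ by at most $5\varepsilon_0$.

An algorithm with fixed random bits defines a scheduler, which we continue by restarts after it halts. The first $T$ firings avoid $\dagger$ with probability $(1+1/T)^{-T}\ge1/e$ on every instance. Conditioned on this, they have their original law. So the original probabilities differ by at most $5e\varepsilon_0<\frac1{10}$. Averaging over the random bits proves the claim.

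**Running time.** Let $\mathcal A$ be the competitor. Consider the first stage $T$ that is at least its step bound, and assume $p\in\Theta_T$. For every $p'\in\Theta_T$, some $Q_i$ fits both $p_T$ and $p'_T$. By the claim and the soundness of $\mathcal A$ on $p'$, the probability that $\mathcal A$ halts *on $p$* within $T$ steps with an interval that misses $V(p')$ is at most $\frac14+\frac1{10}$.

Since $2(\frac14+\frac1{10})<\frac34$, the values of any two members of $\Theta_T$ lie in a common interval of width $\varepsilon$. So our algorithm halts in this stage at the latest.

Stage $T$ has $K_T=O(d^5\log\frac{MT}\delta)$ runs, and each step ends the current run with probability $1/(T+1)$. By Chernoff's bound, the stage takes more than $2K_T(T+1)$ steps with probability at most $e^{-K_T/4}\le\delta/(4T)$. Summing over the stages gives the theorem. ∎

### A.9 Proof of Theorem 3

**Part 1: construction.** Let $n=(d-2)/2$ and $R=\lfloor k/20\rfloor$. Put
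$$\Gamma=\Big\{\sum_{j=1}^kb_j3^{-j}: b\in\{0,1\}^k\Big\},\qquad x_j=\tfrac14\,9^{-j},\qquad \lambda=2^{-k}x_k .$$
If $g,\theta\in\Gamma$ first differ in digit $j$, then $x_j\le(\theta-g)^2\le9x_j$.

The parameters are $\theta_1,\dots,\theta_n\in\Gamma$ and $\theta_0\in\{\frac14,\frac34\}$. The MDP is as follows.

- The initial state moves to $\gamma_1$ with probability $4\varepsilon$, and otherwise to $\mathsf{Fail}$.
- In $\gamma_i$ with $i\le n$, Maximizer chooses a guess $g\in\Gamma$ and moves to $(i,g)$. We call this an *attempt* at gate $i$.
- State $(i,g)$ *passes* to $\gamma_{i+1}$ with probability $\lambda$. It moves to $\mathsf{Fail}$ with probability $f=(\theta_i-g)^2+\lambda/(4n)$, and otherwise it loops.
- State $\gamma_{n+1}$ moves to $\mathsf{Goal}$ with probability $\theta_0$, and otherwise to $\mathsf{Fail}$.

All probabilities are linear in the $d$ quantities $1,\theta_0,\theta_i,\theta_i^2$. Correct guesses are optimal, so the value is $4\varepsilon(1+\frac1{4n})^{-n}\theta_0$. Its two possible values differ by more than $\varepsilon$.

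Draw all parameters independently and uniformly. We may assume that every run is continued to a terminal state. As long as no run reaches $\gamma_{n+1}$, the observations are independent of $\theta_0$. Since $\delta\le\frac14$, a PAC algorithm must reach $\gamma_{n+1}$ with probability at least $\frac12$.

**One gate.** We show that one of the first $R$ attempts at gate $i$ passes with probability at most $\frac14$. Fix the other parameters and all randomness outside these attempts.

A wrong guess passes with probability at most $\lambda/x_k=2^{-k}$. For $r<R$, let $\mathcal E_r$ be the event that the first $r$ guesses are wrong and fail, and that the next guess is correct. A guess whose first wrong digit is $j$ fails after exactly $u$ loops with probability
$$f(1-f-\lambda)^u\le10\,x_j(1-x_j)^u .$$
So $\mathbb P(\mathcal E_r)$ is at most $10^r$ times the corresponding probability in an ideal experiment, where the guesser is told only $j$ and draws $u$ itself from the law $x_j(1-x_j)^u$.

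In the ideal experiment, fix the guesser's randomness. The answers $j_1,\dots,j_r$ are then determined by the *set* of their running maxima. Indeed, after each answer, the digits of $\theta_i$ up to the current maximum are known. If the next guess contradicts them, its answer is determined. Otherwise its answer is the next element of the set.

This set has at most $r$ elements. Hence at most $\sum_{l\le r}\binom kl\le(ek/R)^R$ of the $2^k$ values of $\theta_i$ lead to $\mathcal E_r$. Since $(10ek/R)^R\le(200e)^{k/20}\le2^{k/2}$, the probability of passing within $R$ attempts is at most
$$R\,2^{-k}\big(1+2^{k/2}\big)\le\tfrac14 .$$

**Counting runs.** For each $i$, with probability at least $\frac12-\frac14$, gate $i$ is passed at some time but not in its first $R$ attempts. In that case at least $R$ runs end at gate $i$. So the expected number of runs that enter $\gamma_1$ is at least $nR/4$. Each run enters $\gamma_1$ with probability $4\varepsilon$, independently of the past. The expected number of runs is therefore at least $nR/(16\varepsilon)$ on average over the family, and hence on some member.

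**Part 2.** The parameter is $\theta\in\{0,1,\dots,n\}$. The initial state has actions $g=1,\dots,n$. Action $g$ leads to $\mathsf{Goal}$ with probability $1/(2+2n(\theta-g)^2)$, and otherwise to $\mathsf{Fail}$. The value is $\frac12$ for $\theta\ge1$ and at most $\frac16$ for $\theta=0$.

Suppose that an algorithm makes at most $N$ runs, and consider its behaviour when every run fails. Some action $g$ is then tried with probability at most $N/n$. An action other than $\theta$ succeeds with probability at most $1/(2n)$. In total variation, the law of the output is thus within $N/(2n)$ of the all-failure law for $\theta=0$, and within $3N/(2n)$ of it for $\theta=g$. A PAC algorithm needs these two laws to be at distance at least $1-2\delta\ge\frac12$. Hence $N\ge n/4$. ∎
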